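\documentclass{autart}
\usepackage{amsmath,amssymb}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Tr}{\mathrm{Tr}}
\newcommand{\diag}{\mathrm{diag}}
\newcommand{\Cov}{\mathrm{Cov}}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}

\begin{document}
\begin{frontmatter}

\title{A data-rate theorem for the linear programming approach to optimal control}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{keyword}
Approximate dynamic programming, Data-driven control, Linear programming, Constraint sampling, Topological entropy
\end{keyword}

\begin{abstract}
Linear programs built from sampled Bellman inequalities are often unbounded. We determine how much data prevents this. Consider a stabilizable linear system with discount factor $\gamma$, quadratic basis functions and exact expectations, and let $e^h$ be the product of the moduli of the unstable eigenvalues of $\sqrt\gamma A$. Suppose that the states are Gaussian and are drawn independently of the inputs. Under the best such experiment, the classical linear program needs $e^h$ samples to be bounded and the relaxed linear program of Martinelli, Gargiani and Lygeros needs $e^{2h}$, up to a factor polynomial in $h$ and in the dimensions. The lower bounds hold for every nondegenerate objective, even one chosen from the data. They extend to volume-expanding nonlinear systems whenever the basis spans an explicit test function. For an unstable linear plant with random orientation they hold, up to a factor $\|A\|$ or $\|A\|^2$, for every experiment fixed in advance. Finally, in the linear quadratic case, a bounded relaxed program yields a gain that stabilizes the discounted plant, together with a cost certificate.
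\end{abstract}

\end{frontmatter}

\section{Introduction}

Dynamic programming characterizes the optimal cost of a control problem as the fixed point of the Bellman operator \cite{Bellman}. Manne observed in 1960 that it can also be computed by a linear program (LP) \cite{Manne}. In large or continuous spaces, this program is made finite by restricting the unknown to the span of a few basis functions \cite{SS,dFVR03} and by keeping a random sample of its constraints, the Bellman inequalities \cite{dFVR04}. When the unknown is a $q$-function \cite{Cogill,Beuchat}, the LP becomes a method for controlling a plant from observed transitions alone. Martinelli, Gargiani and Lygeros \cite{MGL} simplified this method by exchanging an expectation with a minimization. Their \emph{relaxed linear program} (RLP) has a single family of constraints and, with all of them present, recovers the optimal policy of linear quadratic problems.

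The same paper reports that the sampled programs can be unbounded, and leaves open how the system should be explored. Later work identifies unboundedness as the main obstacle to using the approach in high dimension \cite{Falconi,Moment}. The sampling bounds of \cite{dFVR04} do not address it, since they assume a bounding set for the coefficients and a sampling law derived from the optimal policy. In \cite{Lu}, boundedness is proved for all sufficiently large samples under a rank condition. In \cite{Falconi} for policy evaluation, and in \cite{Moment} for optimal control, a program is shown to be bounded exactly when its cost vector lies in a cone generated by the data, and the cost vector is then chosen accordingly. These results concern a given dataset or the large-sample limit. To our knowledge, none says how many samples are needed, or which property of the plant determines that number.

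We show that it is the property that governs control over a communication channel. The data-rate theorem states that stabilizing a linear plant takes a bit rate equal to its topological entropy \cite{NairEvans,TatikondaMitter}. For $x^+=Ax+Bu+\xi$ with $n$ states, $m$ inputs and discount factor $\gamma$, the relevant entropy is
\begin{equation}\label{h}
h=\sum_{j=1}^n\max\bigl\{0,\ \log\bigl(\sqrt\gamma\,|\lambda_j(A)|\bigr)\bigr\}.
\end{equation}
Our contributions are the following.
\begin{itemize}
\item A lower bound on the sample size for nonlinear stochastic systems that expand volume. It requires the expanding coordinates to be sampled independently of the other variables, and the basis to span a test function derived from their density (Theorem \ref{thm:nonlinear}).
\item The main result (Theorem \ref{thm:main}). For stabilizable linear systems, quadratic basis functions and exact expectations, the best open-loop Gaussian experiment needs $e^h$ samples for the classical LP and $e^{2h}$ for the RLP, up to a factor $O((n+m)^2(1+h)^2)$.
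\item The same exponential lower bounds, up to a power of $\|A\|$, for arbitrary sample points fixed in advance, when the unstable linear plant is randomly rotated (Theorem \ref{thm:planned}).
\item A link between boundedness and online performance in the linear quadratic case, valid for every dataset (Theorem \ref{thm:certificate}).
\end{itemize}
Several tools are borrowed. Volume growth is the standard route to lower bounds on data rates \cite{ColoniusKawan}, and the information needed for stabilization by noisy linear feedback is studied in \cite{BMF,Tanaka}. Large-deviation exponents were used to locate thresholds for random convex hulls in \cite{DFM}. We rely on the depth bound of \cite{HLO}, and adapt to Gaussian quadratic forms the comparison between depth and Cram\'er transform that \cite{BC,Pafis} develop for log-concave measures. Section 2 fixes the setting.

\section{The linear programming formulation}

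\subsection{Mathematical preliminaries}

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm and $\KL$ for relative entropy. A matrix is \emph{Schur} if its eigenvalues lie in the open unit disc. The symbols $\kappa,\kappa_0,\kappa_1$ denote positive absolute constants.

\begin{definition}
The depth and the Cram\'er exponent of a point $\theta\in\R^d$ with respect to a random vector $X$ are
\[
\alpha=\inf_{a\ne0}\Prob\bigl(\langle a,X-\theta\rangle\ge0\bigr),\qquad
\I=\sup_{a}\Bigl\{-\log\E e^{\langle a,X-\theta\rangle}\Bigr\}\in[0,\infty].
\]
\end{definition}

The next statement is the case $\varepsilon=0$ of \cite[Thm.~14]{HLO}.

\begin{theorem}\label{thm:HLO}
If $\alpha>0$ and $N\ge3d/\alpha$, then $\theta$ lies in the convex hull of $N$ independent copies of $X$ with probability greater than $1-2^{-d}$.
\end{theorem}

We also use the Gaussian $L^1$ Poincar\'e inequality \cite{Pisier}. If $\zeta$ is a standard Gaussian vector and $\Psi$ is bounded and locally Lipschitz, then
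\begin{equation}\label{poincare}
\E|\Psi(\zeta)-\E\Psi(\zeta)|\le\sqrt{\pi/2}\ \E|\nabla\Psi(\zeta)|.
\end{equation}

\subsection{Stochastic optimal control}

The plant is $x^+=f(x,u,\xi)$, with $x\in\R^n$, $u\in\R^m$ and i.i.d.\ noise $\xi$. We write $z=(x,u)$. Given a stage cost $\ell(z)\ge0$ and $\gamma\in(0,1)$, the goal is to minimize $\E\sum_t\gamma^t\ell(z_t)$. The Bellman operator for $q$-functions and its relaxation \cite{MGL} are
\[
\mathcal Fq(z)=\ell(z)+\gamma\E_\xi\inf_wq(x^+,w),\qquad
\hat{\mathcal F}q(z)=\ell(z)+\gamma\inf_w\E_\xi q(x^+,w).
\]
In $\hat{\mathcal F}$ the next input $w$ is selected before the noise is seen, as in control with one step of delay \cite{AltmanNain}. The two operators coincide for deterministic systems.

\subsection{Sampled linear programs}

Let $\Q$ and $\V$ be linear spaces of functions of $z$ and of $x$, and let $c$ be a probability measure on $\R^{n+m}$. We assume that the functions in these spaces are integrable with respect to $c$ and to the transitions. Each of the programs below maximizes
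\[
J(q)=\int q\,dc
\]
over $q\in\Q$, and over $v\in\V$ where $v$ appears. With $\ell_i=\ell(z_i)$ and $i=1,\dots,N$, their constraints are
\begin{align}
&q(z_i)\le\ell_i+\gamma\E_\xi v(x_i^+),\qquad v(x_i')\le q(x_i',u_i'),\tag{LP}\\
&q(z_i)\le\ell_i+\gamma\E_\xi q(x_i^+,w_i),\tag{RLP}\\
&q(z_i)\le\ell_i+\gamma\inf_w\E_\xi q(x_i^+,w).\tag{CP}
\end{align}
The first two are sampled versions of the programs compared in \cite{MGL}. The convex program CP samples the inequality $q\le\hat{\mathcal F}q$ directly. The zero function is feasible in all three, and we call a program \emph{bounded} if its optimal value is finite. Expectations are exact unless stated otherwise.

\begin{definition}\label{def:open}
An experiment is a law from which the tuples $(x_i,u_i,w_i,x_i',u_i')$ are drawn independently. It is open-loop if
\begin{enumerate}
\item[(a)] $x_i$ is centred Gaussian with positive definite covariance and is independent of $(u_i,w_i)$;
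\item[(b)] $x_i'$ is independent of $u_i'$.
\end{enumerate}
The threshold $N^*$ of a program is the least $N$ for which some open-loop experiment makes it bounded with probability at least $1/2$.
\end{definition}

The experiment may be tuned to the plant, and the inputs may have any distribution. What is excluded is feedback from the sampled state to the inputs.

\section{Unbounded programs for nonlinear systems}

Split the state as $x=(y,\chi)$, with $y\in\R^k$. Let $y^{[1]}$ and $y^{[2]}$ be the $y$-components of $x^+=f(x,u,\xi)$ and of $f(x^+,w,\xi')$, where $\xi'$ is an independent copy of $\xi$.

\begin{definition}
For $j\in\{1,2\}$, the system has $j$-step expansion $\Lambda_j>0$ if, for all values of $(\chi,u,w,\xi,\xi')$, the map $y\mapsto y^{[j]}$ is injective and $C^1$, with Jacobian determinant at least $\Lambda_j$ in absolute value.
\end{definition}

\begin{theorem}\label{thm:nonlinear}
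Suppose that each $y_i$ is independent of $(\chi_i,u_i,w_i)$ and has density $e^{-V}/Z(1)$, where $V\ge0$ and $Z(t)=\int e^{-tV(y)}dy$.
\begin{enumerate}
\item[(i)] Let the system have $1$-step expansion $\Lambda_1$, and let $V(y)$ belong to $\Q$ and $\V$. Then, outside an event of probability at most
\[
\frac{N\,Z(\gamma)}{\Lambda_1Z(1)},
\]
LP, RLP and CP are unbounded for every $c$ with $\int V\,dc>0$.
\item[(ii)] Let the system have $2$-step expansion $\Lambda_2$, and let $q_2(z)=V(y)+\gamma\E_\xi V(y^{[1]})$ belong to $\Q$. Then, outside an event of probability at most
\[
\frac{N\,Z(\gamma^2)}{\Lambda_2Z(1)},
\]
RLP is unbounded for every $c$ with $\int V\,dc>0$.
\end{enumerate}
If $V$ is a positive definite quadratic form, these probabilities equal $N/(\gamma^{jk/2}\Lambda_j)$ with $j=1$ and $j=2$.
\end{theorem}

\begin{pf}
Let $\mathcal E_j$ be the event that
\begin{equation}\label{ray}
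V(y_i)\le\gamma^j\,\E_{\xi,\xi'}V(y_i^{[j]})\qquad\text{for all }i=1,\dots,N.
\end{equation}
On $\mathcal E_1$, since $\ell\ge0$, the choice $q=v=tV$ is feasible for all three programs and all $t\ge0$. Its objective tends to infinity with $t$. Next,
\[
q_2(z)-\gamma\E_\xi q_2(x^+,w)=V(y)-\gamma^2\E_{\xi,\xi'}V(y^{[2]}).
\]
Hence on $\mathcal E_2$ the function $tq_2$ is feasible for RLP for all $t\ge0$, and $J(tq_2)\ge t\int V\,dc$.

By the inequalities of Markov and Jensen, a given sample violates \eqref{ray} with probability at most
\[
\E\exp\bigl(V(y)-\gamma^jV(y^{[j]})\bigr),
\]
where the expectation now includes the noise. Condition on every variable except $y$. The factor $e^{V(y)}$ cancels against the density, and a change of variables gives
\[
\frac1{Z(1)}\int e^{-\gamma^jV(y^{[j]})}\,dy\le\frac{Z(\gamma^j)}{\Lambda_jZ(1)}.
\]
A union bound over the samples proves (i) and (ii). For a positive definite quadratic form, $Z(t)=t^{-k/2}Z(1)$. \qed
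\end{pf}

The feasible ray does not depend on $c$, so choosing the objective after seeing the data, as in \cite{Moment}, cannot remove it unless $\int V\,dc=0$. The ray stays feasible if the basis is enlarged, if the constraints are replaced by nonnegative combinations of themselves \cite{LRALP}, or if they are softened by slack variables \cite{Desai}.

The proof uses no independence between different samples. In particular, reusing a transition with many values of $w$ does not lower the number of constraints required in (ii). Part (i) also holds, with the same proof, if each expectation is replaced by a Monte Carlo average of any size.

\section{Threshold analysis for linear systems}

We now show that both exponents in Theorem \ref{thm:nonlinear} are attained by linear systems.

\begin{assumption}\label{ass}
The dynamics are $x^+=Ax+Bu+\xi$, where $\xi$ has zero mean and covariance $\Xi\succeq0$, and $(\sqrt\gamma A,\sqrt\gamma B)$ is stabilizable. The spaces $\Q$ and $\V$ consist of all functions $z^\top Qz+q_0$ and $x^\top Px+v_0$, with $Q,P$ symmetric and $q_0,v_0\in\R$. The matrix $C=\int zz^\top dc$ is positive definite.
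\end{assumption}

Write $G=[A\ \ B]$ and $d=(n+m)(n+m+1)/2$, and define
\[
D(z,w)=zz^\top-\gamma\begin{bmatrix}Gz\\w\end{bmatrix}\begin{bmatrix}Gz\\w\end{bmatrix}^\top,\qquad
C_0=(1-\gamma)C+\gamma\,\diag(\Xi,0)\succ0.
\]
For a gain $K\in\R^{m\times n}$, let $A_K=\left[\begin{smallmatrix}I\\K\end{smallmatrix}\right]G$. This matrix has the same nonzero eigenvalues as $A+BK$. We first record the form that the duality criterion of \cite{Falconi,Moment} takes in this setting.

\begin{proposition}\label{prop:dual}
Under Assumption \ref{ass}, the optimal value of RLP satisfies
\begin{equation}\label{dual}
(1-\gamma)J_{\rm RLP}=\min\Bigl\{\sum_ip_i\ell_i\ :\ p\ge0,\ \sum_ip_i=1,\ \sum_ip_iD(z_i,w_i)=C_0\Bigr\}.
\end{equation}
In particular, RLP is bounded if and only if $C_0$ lies in the convex hull of the matrices $D(z_i,w_i)$.
\end{proposition}

\begin{pf}
Eliminate $q_0$ using $J(q)=\Tr(QC)+q_0$. The Bellman inequality at $(z_i,w)$ becomes
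\begin{equation}\label{constraint}
(1-\gamma)J(q)\le\ell_i-\Tr\bigl(Q\,(D(z_i,w)-C_0)\bigr).
\end{equation}
Set $w=w_i$ and apply LP duality in the free variables $J(q)$ and $Q$. \qed
\end{pf}

The entries of $D$ are quadratic forms. The next proposition says how many Gaussian samples it takes to capture a point in this situation.

\begin{proposition}\label{prop:capture}
Let $\zeta$ have a centred, possibly degenerate, Gaussian law $\mu$. Let $X=\Phi(\zeta)\in\R^d$, where each entry of $\Phi$ is a quadratic form. Let $\theta$ have Cram\'er exponent $\I$, and let $P_N$ be the probability that $\theta$ lies in the convex hull of $N$ independent copies of $X$. Then
\begin{enumerate}
\item[(i)] $P_N\le Ne^{-\I}$;
\item[(ii)] $P_N>1-2^{-d}$ whenever $N\ge\kappa_0\,d\,(1+\I)^2e^{\I}$;
\item[(iii)] $\I\le\KL(\nu\|\mu)$ for every law $\nu$ with $\E_\nu\Phi=\theta$.
\end{enumerate}
\end{proposition}

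\begin{pf}
Fix $a\in\R^d$ and put $g=\langle a,X-\theta\rangle$. If $\theta$ is in the hull, then $g\ge0$ for some sample, which has probability at most $N\E e^g$. This gives (i). Jensen's inequality gives $\log\E_\mu e^g\ge\E_\nu g-\KL(\nu\|\mu)$, hence (iii). By Theorem \ref{thm:HLO}, part (ii) follows once we prove, for $\I<\infty$, that
\begin{equation}\label{reverse}
\Prob(g\ge0)\ge\kappa_1(1+\I)^{-2}e^{-\I}.
\end{equation}

\emph{Step 1: a small-ball estimate.} Let $Y=\sum_ja_j(\zeta_j^2-1)$, with $\zeta_j$ independent standard Gaussians and $\sigma^2=\E Y^2=2\sum_ja_j^2>0$. Then
\[
\E Y^4=3\sigma^4+48\sum_ja_j^4\le15\sigma^4,
\]
so H\"older's inequality gives $\E|Y|\ge\sigma/4$. As $Y$ is centred, its positive and negative parts each have mean at least $\sigma/8$, and $\E(Y-\sigma/16)_+\ge\sigma/16$. By Cauchy--Schwarz,
\begin{equation}\label{signs}
\Prob(Y>0)\ge\tfrac1{64},\qquad\Prob(Y<0)\ge\tfrac1{64},\qquad\Prob(Y>\sigma/16)\ge\tfrac1{256}.
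\end{equation}
Put $\epsilon=\min\{1,\sigma/16\}$ and $\Psi=\min\{1,Y_+/\epsilon\}$. Each of the values $0$ and $1$ is taken by $\Psi$ with probability at least $1/256$, so $\E|\Psi-\E\Psi|\ge1/256$. Since $\E|\nabla Y|^2=2\sigma^2$, inequality \eqref{poincare} and Cauchy--Schwarz give
\[
\tfrac1{256}\le\sqrt\pi\,\frac\sigma\epsilon\,\Prob(0<Y<\epsilon)^{1/2}.
\]
Therefore
\begin{equation}\label{smallball}
\Prob(0<Y<1)\ge\frac1{256^3\,\pi\,(1+\sigma^2)}.
\end{equation}

\emph{Step 2: exponential tilting.} In suitable coordinates, $g=b+\sum_jb_j\zeta_j^2$ with $\zeta_j$ independent standard Gaussians. Let $\varphi(t)=\E e^{tg}$, and note that $\varphi\ge e^{-\I}>0$. If $g$ is constant, this forces $g\ge0$. If $g$ is not constant and $\E g\ge0$, then \eqref{reverse} follows from \eqref{signs}.

It remains to treat a nonconstant $g$ with $\E g<0$. Such a $g$ has no atoms, so $\Prob(g>0)>0$, since otherwise $\varphi(t)\to0$ as $t\to\infty$. Thus $\varphi$ tends to infinity at the right end of its domain. As $\varphi'(0)<0$, it attains its minimum $e^{-r}$ at some $t>0$, and $0\le r\le\I$.

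Under the tilted law $d\tilde\Prob=e^{tg+r}d\Prob$, the $\zeta_j$ are independent centred Gaussians with variances $s_j=1/(1-2tb_j)$, and $g$ has mean zero. Hence $Y=tg$ has under $\tilde\Prob$ the form considered in Step 1, with $a_j=(s_j-1)/2$. Evaluating $\varphi(t)$ gives
\[
2r=\sum_j\psi(s_j),\qquad\psi(s)=s-1-\log s.
\]
We have $\psi(s)\ge(s-1)^2/(2\max\{1,s\})$, and $\max\{1,s\}\le2+2\psi(s)$ because $\log s\le s/2$. So $(s-1)^2\le4\psi(s)(1+\psi(s))$, and
\[
\sigma^2=\tfrac12\sum_j(s_j-1)^2\le4r(1+2r).
\]
Finally,
\[
\Prob(g\ge0)=e^{-r}\,\tilde\E\bigl[e^{-Y}\mathbf 1_{Y\ge0}\bigr]\ge e^{-r-1}\,\tilde\Prob(0<Y<1).
\]
Together with \eqref{smallball} and $r\le\I$, this proves \eqref{reverse}. \qed
\end{pf}

To use part (iii), we need a stabilizing loop in which the input reveals as little as possible about the state. The following is a multi-input form of a fact familiar from control over Gaussian channels \cite{BMF,Tanaka}. We prove it by running the plant backwards.

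\begin{proposition}\label{prop:info}
Let $(F,H)=(\sqrt\gamma A,\sqrt\gamma B)$ be stabilizable and let $\epsilon>0$. There are a gain $K$ and a matrix $R_0\succ0$ such that $F+HK$ is Schur and the solution of
\[
X=(F+HK)X(F+HK)^\top+HR_0H^\top
\]
satisfies
\[
\frac12\log\frac{\det(R_0+KXK^\top)}{\det R_0}\le h+\epsilon.
\]
\end{proposition}

\begin{pf}
Suppose first that $F$ has no eigenvalue of modulus one. If $F$ is Schur, take $K=0$ and $R_0=I$. Otherwise, choose $T$ with orthonormal rows such that $TF=F_1T$, where $F_1$ carries the eigenvalues of $F$ outside the unit disc. Then $|\det F_1|=e^h$. With $H_1=TH$, stabilizability makes $(F_1,H_1)$ controllable, so
\[
W=\sum_{j\ge1}F_1^{-j}H_1H_1^\top(F_1^{-j})^\top\succ0.
\]
Let $y^+\sim\N(0,W)$ and $u\sim\N(0,I)$ be independent, and define $y=F_1^{-1}(y^+-H_1u)$. Then $y\sim\N(0,W)$. Write $u=K_1y+\eta$ with $\eta$ independent of $y$, and let $R_0=\Cov(\eta)$, so that $R_0+K_1WK_1^\top=I$.

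The determinant of $\Cov(y,u)$ equals $\det W\det R_0$. It also equals $e^{-2h}\det W$, because the linear map $(y^+,u)\mapsto(y,u)$ has determinant $1/\det F_1$. Hence $\det R_0=e^{-2h}$, and $R_0\succ0$.

Since $y^+=(F_1+H_1K_1)y+H_1\eta$, we have
\[
W=(F_1+H_1K_1)W(F_1+H_1K_1)^\top+H_1R_0H_1^\top.
\]
If $a$ is a left eigenvector of $F_1+H_1K_1$ with eigenvalue $\lambda$, then $aH_1\ne0$ by controllability. So $(1-|\lambda|^2)\,aWa^*>0$, and $F_1+H_1K_1$ is Schur.

Take $K=K_1T$. The matrix $F+HK$ agrees with $F$ on $\ker T$ and satisfies $T(F+HK)=(F_1+H_1K_1)T$, so it is Schur. Moreover, $TXT^\top$ solves the same Lyapunov equation as $W$, so $KXK^\top=K_1WK_1^\top$. The claim follows, with $\epsilon=0$.

In general, apply this construction to $(\vartheta F,\vartheta H)$, with $\vartheta>1$ close to one. This pair is stabilizable, has no eigenvalue of modulus one, and has entropy at most $h+\epsilon$. The resulting $K$ also makes $F+HK$ Schur. Passing from $(\vartheta F,\vartheta H)$ to $(F,H)$ can only decrease $X$, as its series expansion shows. \qed
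\end{pf}

\begin{theorem}\label{thm:main}
Under Assumption \ref{ass}, and for any nonnegative stage cost, the thresholds of Definition \ref{def:open} satisfy
\begin{align*}
\tfrac12e^{h}&\le N^*_{\rm LP},\ N^*_{\rm CP}\le\kappa\,d\,(1+h)^2e^{h},\\
\tfrac12e^{2h}&\le N^*_{\rm RLP}\le\kappa\,d\,(1+h)^2e^{2h}.
\end{align*}
More precisely, under any open-loop experiment, LP and CP are bounded with probability at most $Ne^{-h}$, and RLP with probability at most $Ne^{-2h}$. The upper bounds are achieved, with probability at least $1-2^{1-d}$, by an experiment in which $x,u,w,x',u'$ are independent centred Gaussians.
\end{theorem}

\begin{pf}
(i) \emph{Lower bounds.} We may assume $h>0$. Choose $T\in\R^{k\times n}$ with orthonormal rows such that
\begin{equation}\label{T}
TA=A_1T,
\end{equation}
where $A_1$ carries the eigenvalues of $A$ with $\sqrt\gamma|\lambda|>1$. Let $y=Tx$, and complete it with linear coordinates $\chi$ that are uncorrelated with $y$ under the experiment. Then $y$ is independent of $(\chi,u,w)$.

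Since $y^{[1]}=A_1y+TBu+T\xi$, the system has expansions $\Lambda_j=|\det A_1|^j$, and $\gamma^{jk/2}\Lambda_j=e^{jh}$. The function $V(y)=\frac12y^\top\Cov(y)^{-1}y$ lies in $\Q$ and $\V$, the associated $q_2$ lies in $\Q$, and $\int V\,dc>0$ because $C\succ0$. Theorem \ref{thm:nonlinear} gives the stated probabilities.

(ii) \emph{The experiment.} Take $K$, $R_0$ and $X$ from Proposition \ref{prop:info} with $\epsilon=1/2$. For $\tau>0$, put $R=\tau R_0$ and let $\Sigma\succ0$ solve
\begin{equation}\label{Sigma}
\Sigma=C_0+\gamma A_K\Sigma A_K^\top+\diag(0,R).
\end{equation}
As $\tau\to\infty$, the matrix $\Sigma/\tau$ converges to the solution of \eqref{Sigma} with $C_0=0$ and $R=R_0$. By substitution, that solution is
\[
\begin{bmatrix}I\\K\end{bmatrix}X\begin{bmatrix}I\\K\end{bmatrix}^\top+\diag(0,R_0).
\]
We can therefore fix $\tau$ so large that
\[
\beta:=\frac12\log\frac{\det\Sigma_{uu}}{\det R}\le h+1.
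\]
Define two Gaussian laws. Under $\nu$, let $z\sim\N(0,\Sigma)$ and $w=KGz+\eta$, with $\eta\sim\N(0,R/\gamma)$ independent of $z$. Under $\nu'$, let $z'=(x',u')\sim\N(0,\Sigma')$, where
\[
\Sigma'=A_K\Sigma A_K^\top+\diag(\Xi,R/\gamma).
\]
By \eqref{Sigma},
\begin{equation}\label{moments}
\E_\nu D(z,w)=C_0,\qquad\Sigma-\gamma\Sigma'=(1-\gamma)C,\qquad\Sigma'_{xx}=G\Sigma G^\top+\Xi.
\end{equation}
The experiment draws $x,u,w,x',u'$ independently, each from its marginal under $\nu$ or $\nu'$. It is open-loop.

(iii) \emph{Relative entropies.} For a centred Gaussian pair $(a,b)$ with $\Cov(b\,|\,a)\succ0$, the relative entropy with respect to the product of the marginals is
\[
\frac12\log\frac{\det\Cov(b)}{\det\Cov(b\,|\,a)}.
\]
If the joint covariance dominates $\diag(0,M)$, then $\Cov(b\,|\,a)\succeq M$, because the conditional covariance is the covariance of $b$ minus a linear function of $a$. Thus
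\[
\Cov(u\,|\,x)\succeq R,\qquad\Cov(w\,|\,z)=R/\gamma,\qquad\Cov(u'\,|\,x')\succeq R/\gamma.
\]
Also $\Cov(w)=\Cov(u')\preceq\Sigma_{uu}/\gamma$ by \eqref{moments}. Each of the pairs $(x,u)$, $(z,w)$ and $(x',u')$ therefore has relative entropy at most $\beta$. By the chain rule, the triple $(x,u,w)$ has relative entropy at most $2\beta$ with respect to the product of its three marginals.

(iv) \emph{The RLP.} Apply Proposition \ref{prop:capture} with $\Phi=D$ and $\theta=C_0$, in the $d$-dimensional space of symmetric matrices. By \eqref{moments} and step (iii), $\I\le2h+2$. Proposition \ref{prop:dual} then gives the upper bound on $N^*_{\rm RLP}$.

(v) \emph{The CP and the LP.} Apply Proposition \ref{prop:capture} with $\Phi(z)=zz^\top$, once to $\theta=\Sigma$ and once to $\theta=\Sigma'$. Both exponents are at most $h+1$. So for $N\ge\kappa d(1+h)^2e^h$, with probability at least $1-2^{1-d}$, there are probability vectors $p,p'$ with
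\[
\sum_ip_iz_iz_i^\top=\Sigma,\qquad\sum_ip_i'z_i'z_i'^\top=\Sigma'.
\]
If $q$ is feasible for CP, then \eqref{constraint} holds for every $w$. Average it over $w=KGz_i+\eta$, and then over $i$ with weights $p_i$. By \eqref{Sigma} the trace term vanishes, so $(1-\gamma)J(q)\le\sum_ip_i\ell_i$.

If $(q,v)$ is feasible for LP, average its two families of constraints with weights $p$ and $p'$. Using \eqref{moments},
\[
\Tr(Q\Sigma)+q_0\le\sum_ip_i\ell_i+\gamma\bigl(\Tr(P\Sigma'_{xx})+v_0\bigr)\le\sum_ip_i\ell_i+\gamma\bigl(\Tr(Q\Sigma')+q_0\bigr).
\]
As $\Sigma-\gamma\Sigma'=(1-\gamma)C$, this again gives $(1-\gamma)J(q)\le\sum_ip_i\ell_i$. Both programs are bounded. Finally, $d\ge3$, so $1-2^{1-d}>1/2$. \qed
\end{pf}

The proof has a simple reading. A dual solution reweights the samples so that they have the second moments of a stabilized loop. In such a loop the input must carry $h$ nats about the state, and reweighting $N$ open-loop samples supplies about $\log N$ nats. The RLP has to make both $u_i$ and $w_i$ informative within the same sample. It thus saves the variable $v$ at the price of squaring the number of constraints. The CP avoids both costs, but its constraints are linear matrix inequalities of size $m+1$.

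One may ask whether the Gaussian law is to blame. The next theorem shows that no other choice of points helps if the orientation of the plant is unknown. It covers, for instance, the uniform distributions on boxes used in \cite{MGL}.

\begin{theorem}\label{thm:planned}
Let Assumption \ref{ass} hold with $h>0$, and replace $(A,B)$ by $(OAO^\top,OB)$, where $O$ is a Haar-distributed orthogonal matrix. Let the $N$ sample points be arbitrary but independent of $O$. Outside an event of probability at most $N\|A\|e^{-h}$, LP and CP are unbounded for every $c$ with $C\succ0$. The same holds for RLP outside an event of probability at most $N\|A\|^2e^{-2h}$.
\end{theorem}

\begin{pf}
Condition on the sample points. With $T$ as in \eqref{T}, put $y=TO^\top x$ and $V(y)=|y|^2$. As in the proof of Theorem \ref{thm:nonlinear}, it suffices to bound the probability that a given sample violates \eqref{ray}.

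The mean of $\gamma^{j/2}y^{[j]}$ over the noise is $My+b$, where $M=(\sqrt\gamma A_1)^j$ and $b$ depends on $(u_i,w_i)$ but not on $O$. By Jensen's inequality, a violation implies $|My+b|<|y|$. The law of $y$ is rotation invariant in $\R^k$. Given $|y|=\rho>0$, a violation therefore requires a uniform point on the sphere of radius $\rho$ to lie in the ellipsoid
\[
E=\{a:|Ma+b|\le\rho\}.
\]
We claim that this has probability at most $\|M\|/|\det M|$. For $k=1$ the ratio is one. For $k\ge2$, the part of the sphere inside $E$ lies on the boundary of a convex subset of $E$, namely the intersection of $E$ with the ball. Its area is thus at most that of $\partial E$. Now $\partial E$ is the image under $M^{-1}$ of a sphere of radius $\rho$, and $M^{-1}$ multiplies $(k-1)$-dimensional areas by at most $\|M\|/|\det M|$. This proves the claim. Finally, $\|M\|\le\|A\|^j$ and $|\det M|=e^{jh}$, and a union bound completes the proof. \qed
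\end{pf}

\section{Data-driven implementation}

We now turn to what a bounded program delivers. Let $\ell(z)=z^\top Lz$ with $L\succeq0$. For a gain $K$, let $J_K$ be the expected discounted cost of drawing $z_0\sim c$ and then applying
\[
u_{t+1}=K(Ax_t+Bu_t).
\]
For a noise-free plant this is the feedback $u_t=Kx_t$, $t\ge1$, and $J_K$ is its online performance. The argument below is a sampled version of semidefinite duality for linear quadratic control \cite{BV}.

\begin{theorem}\label{thm:certificate}
Let Assumption \ref{ass} hold with this stage cost, and let the data be arbitrary.
\begin{enumerate}
\item[(i)] Suppose that RLP is bounded. Let $p$ solve \eqref{dual}, and let $K$ minimize $\sum_ip_i|w_i-K\,\E_\xi x_i^+|^2$. Then $\sqrt\gamma(A+BK)$ is Schur and $J_K\le J_{\rm RLP}$.
\item[(ii)] Suppose that CP has a maximizer with $Q_{uu}\succ0$, and let $K=-Q_{uu}^{-1}Q_{xu}^\top$ be its greedy gain. Then $\sqrt\gamma(A+BK)$ is Schur and $J_K$ equals the optimal value $J_{\rm CP}$.
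\end{enumerate}
\end{theorem}

\begin{pf}
(i) Put $\Sigma=\sum_ip_iz_iz_i^\top$ and $r_i=w_i-KGz_i$. The normal equations are $\sum_ip_ir_i(Gz_i)^\top=0$, so the constraint in \eqref{dual} reads
\begin{equation}\label{lyap}
\Sigma=C_0+\gamma A_K\Sigma A_K^\top+\gamma\,\diag\Bigl(0,\sum_ip_ir_ir_i^\top\Bigr).
\end{equation}
Since $\Sigma\succeq0$ and $C_0\succ0$, testing \eqref{lyap} with a left eigenvector of $A_K$ shows that $\sqrt\gamma A_K$ is Schur. In closed loop, $z_{t+1}=A_Kz_t+(\xi_t,0)$. So $\Sigma_K=(1-\gamma)\sum_t\gamma^t\E z_tz_t^\top$ solves \eqref{lyap} without its last term, and $\Sigma_K\preceq\Sigma$. Therefore
\[
(1-\gamma)J_K=\Tr(L\Sigma_K)\le\Tr(L\Sigma)=(1-\gamma)J_{\rm RLP}.
\]

(ii) Let $\varphi_i(Q)$ be the infimum over $w$ of the right side of \eqref{constraint}. The maximizer $Q$ maximizes $\min_i\varphi_i$, with value $(1-\gamma)J_{\rm CP}$. As $Q_{uu}\succ0$, each $\varphi_i$ is smooth near $Q$, its infimum at $Q$ is attained at $w_i=KGz_i$, and its gradient there is $C_0-D(z_i,w_i)$. At a maximum of $\min_i\varphi_i$, some convex combination of the gradients of the active $\varphi_i$ vanishes. Its weights $p$ satisfy
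\[
\sum_ip_iD(z_i,w_i)=C_0,\qquad(1-\gamma)J_{\rm CP}=\sum_ip_i\varphi_i(Q)=\sum_ip_i\ell_i.
\]
Now repeat the argument for (i). All the $r_i$ are zero, so $\Sigma=\Sigma_K$ and equality holds. \qed
\end{pf}

Thus a bounded RLP has already found a stabilizing gain for the discounted plant, which explains why a data-rate theorem applies to it. Part (ii) also shows that adding data never increases $J_K$, provided that the maximizers exist and have $Q_{uu}\succ0$.

The analysis gives a criterion for comparing experiments. Let $(z_i,w_i)\sim\N(0,S)$, with or without feedback, and let $M_Q$ be the symmetric matrix of the quadratic form $(z,w)\mapsto\Tr(QD(z,w))$. The Cram\'er exponent of $C_0$ is the value of the concave program
\begin{equation}\label{design}
\I(S)=\sup_Q\Bigl\{\Tr(QC_0)+\tfrac12\log\det\bigl(I-2S^{1/2}M_QS^{1/2}\bigr)\Bigr\},
\end{equation}
taken over those $Q$ for which the matrix in parentheses is positive definite. By Propositions \ref{prop:dual} and \ref{prop:capture}, this experiment needs $e^{\I(S)}$ samples to make the RLP bounded, up to a factor $O(d(1+\I(S))^2)$.

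If $S$ is the second-moment matrix of the points $(z_i,w_i)$ under the dual weights of a bounded RLP, then $\I(S)=0$ by Proposition \ref{prop:capture}(iii). This $S$ is computed from data. So after a first success, $O(d)$ fresh samples suffice to make the program bounded again. Three examples illustrate the bounds.

\textbf{Example 1: an unstable linear system.} Let $A=2I$, $B=I$, $n=m=30$ and $\gamma=0.95$, so that $h\approx20.03$. Then $N^*_{\rm LP}>2\cdot10^8$ and $N^*_{\rm RLP}>10^{17}$, although $60$ generic noise-free transitions determine $A$ and $B$. The obstruction belongs to the method rather than to the data, and procedures that use linearity to synthesize new transitions \cite{Synthesis} are not subject to it. For comparison, the plant in Experiment 1 of \cite{MGL} has $e^h\approx1.006$, so the effect could not be seen there.

\textbf{Example 2: a stable system, badly explored.} Let $x^+=u$ with $n=m$. Then $h=0$, and a suitable open-loop experiment needs $O(n^2)$ samples. Suppose instead that $x\sim\N(0,I)$, $u\sim\N(0,\sigma^2I)$ and a centred Gaussian $w$ are independent, with $a=\gamma\sigma^2>1$. Taking $Q=\frac{a-1}{4a}\diag(I,0)$ in \eqref{design} gives
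\[
\I(S)\ge n\log\frac{1+a}{2\sqrt a}.
\]
Inputs that are too large by a constant factor therefore make the sample size exponential. When $\sqrt\gamma A$ is Schur, the experiment in Theorem \ref{thm:main} avoids this by using large white inputs and a state covariance close to a matching multiple of the controllability Gramian of $(\sqrt\gamma A,\sqrt\gamma B)$.

\textbf{Example 3: a nonlinear system.} Let $f(x,u,\xi)=ax+g(x,u,\xi)$, where $g$ is $C^1$ and $b$-Lipschitz in $x$, with $b<a$. The system has $1$-step expansion $(a-b)^n$. Take any open-loop experiment, any basis that spans the quadratic forms, and any $c$ with $C\succ0$. By Theorem \ref{thm:nonlinear}, each of the three programs is bounded with probability at most $N(\sqrt\gamma\,(a-b))^{-n}$.

\section{Conclusions}

We determined, up to polynomial factors, how many open-loop Gaussian samples make the LP approach bounded on a stabilizable linear system with quadratic basis functions and exact expectations. The number is the product of the moduli of the unstable eigenvalues of the discounted plant for the classical program, and its square for the relaxed one. No nondegenerate objective lowers it. In high dimension, a strongly unstable plant therefore calls for feedback in the experiment, or for structure beyond the sampled inequalities.

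Some questions remain open. For nonlinear systems we proved only lower bounds. The experiment that attains the linear threshold depends on the plant, and experiments that do not may be much worse, as Example 2 shows. The exponent $2h$ was established for exact expectations only. It would also be useful to close the polynomial gap in Theorem \ref{thm:main}, and to analyze schemes that adapt the experiment before the first bounded program is found.

\begin{thebibliography}{99}

\bibitem{AltmanNain} E.~Altman and P.~Nain. Closed-loop control with delayed information. \emph{ACM SIGMETRICS Performance Evaluation Review}, 20(1):193--204, 1992.

\bibitem{BV} V.~Balakrishnan and L.~Vandenberghe. Semidefinite programming duality and linear time-invariant systems. \emph{IEEE Trans. Automat. Control}, 48(1):30--41, 2003.

\bibitem{Bellman} R.~Bellman. \emph{Dynamic Programming}. Princeton University Press, 1957.

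\bibitem{Beuchat} P.~Beuchat, A.~Georghiou and J.~Lygeros. Performance guarantees for model-based approximate dynamic programming in continuous spaces. \emph{IEEE Trans. Automat. Control}, 65(1):143--158, 2020.

\bibitem{BMF} J.~Braslavsky, R.~Middleton and J.~Freudenberg. Feedback stabilization over signal-to-noise ratio constrained channels. \emph{IEEE Trans. Automat. Control}, 52(8):1391--1403, 2007.

\bibitem{BC} S.~Brazitikos and G.~Chasapis. Sharp estimates for the Cram\'er transform of log-concave measures and geometric applications. arXiv:2405.07253, 2024.

\bibitem{Cogill} R.~Cogill, M.~Rotkowitz, B.~Van Roy and S.~Lall. An approximate dynamic programming approach to decentralized control of stochastic systems. In \emph{Control of Uncertain Systems}, pages 243--256. Springer, 2006.

\bibitem{ColoniusKawan} F.~Colonius and C.~Kawan. Invariance entropy for control systems. \emph{SIAM J. Control Optim.}, 48(3):1701--1721, 2009.

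\bibitem{dFVR03} D.~de Farias and B.~Van Roy. The linear programming approach to approximate dynamic programming. \emph{Oper. Res.}, 51(6):850--865, 2003.

\bibitem{dFVR04} D.~de Farias and B.~Van Roy. On constraint sampling in the linear programming approach to approximate dynamic programming. \emph{Math. Oper. Res.}, 29(3):462--478, 2004.

\bibitem{Desai} V.~Desai, V.~Farias and C.~Moallemi. Approximate dynamic programming via a smoothed linear program. \emph{Oper. Res.}, 60(3):655--674, 2012.

\bibitem{DFM} M.~Dyer, Z.~F\"uredi and C.~McDiarmid. Volumes spanned by random points in the hypercube. \emph{Random Structures Algorithms}, 3(1):91--106, 1992.

\bibitem{Falconi} L.~Falconi, A.~Martinelli and J.~Lygeros. Data-driven optimal control via linear programming: boundedness guarantees. \emph{IEEE Trans. Automat. Control}, 70(3):1683--1697, 2025.

\bibitem{HLO} S.~Hayakawa, T.~Lyons and H.~Oberhauser. Estimating the probability that a given vector is in the convex hull of a random sample. \emph{Probab. Theory Related Fields}, 185:705--746, 2023. Numbering as in arXiv:2101.04250.

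\bibitem{LRALP} C.~Lakshminarayanan, S.~Bhatnagar and C.~Szepesv\'ari. A linearly relaxed approximate linear program for Markov decision processes. \emph{IEEE Trans. Automat. Control}, 63(4):1185--1191, 2018.

\bibitem{Lu} F.~Lu, P.~Mehta, S.~Meyn and G.~Neu. Sufficient exploration for convex Q-learning. arXiv:2210.09409, 2022.

\bibitem{Manne} A.~Manne. Linear programming and sequential decisions. \emph{Management Science}, 6(3):259--267, 1960.

\bibitem{Synthesis} A.~Martinelli, M.~Gargiani and J.~Lygeros. On the synthesis of Bellman inequalities for data-driven optimal control. In \emph{60th IEEE Conference on Decision and Control}, pages 4352--4357, 2021.

\bibitem{MGL} A.~Martinelli, M.~Gargiani and J.~Lygeros. Data-driven optimal control with a relaxed linear program. \emph{Automatica}, 136:110052, 2022. arXiv:2003.08721.

\bibitem{Moment} A.~Martinelli, L.~Pezzetti, N.~Schmid, F.~D\"orfler and J.~Lygeros. Bounded linear programs for data-driven optimal control via moment-matching. arXiv:2608.24709, 2026.

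\bibitem{NairEvans} G.~Nair and R.~Evans. Stabilizability of stochastic linear systems with finite feedback data rates. \emph{SIAM J. Control Optim.}, 43(2):413--436, 2004.

\bibitem{Pafis} M.~Pafis. Cram\'er transform, half-space depth and threshold phenomena for convex bodies. arXiv:2608.29972, 2026.

\bibitem{Pisier} G.~Pisier. Probabilistic methods in the geometry of Banach spaces. In \emph{Probability and Analysis}, Lecture Notes in Math. 1206, pages 167--241. Springer, 1986.

\bibitem{SS} P.~Schweitzer and A.~Seidmann. Generalized polynomial approximations in Markovian decision processes. \emph{J. Math. Anal. Appl.}, 110(2):568--582, 1985.

\bibitem{Tanaka} T.~Tanaka, P.~Mohajerin Esfahani and S.~Mitter. LQG control with minimum directed information: semidefinite programming approach. \emph{IEEE Trans. Automat. Control}, 63(1):37--52, 2018.

\bibitem{TatikondaMitter} S.~Tatikonda and S.~Mitter. Control under communication constraints. \emph{IEEE Trans. Automat. Control}, 49(7):1056--1068, 2004.

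\end{thebibliography}

\end{document}
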